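# Exponential Drift and Horizon-Free Regret in KL-Regularized Zero-Sum Markov Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Kullback–Leibler (KL) penalty is the usual way to keep a policy near a trusted reference. For one agent with total reward in $[0,R]$ and regularization strength $\beta$, the optimal trajectory law lies within $R/\beta$ nats of the reference law at every horizon. We ask what remains of this guarantee in two-player zero-sum Markov games, where each player's penalty is paid to the opponent. We prove that the worst-case divergence of the equilibrium from the reference is exactly
$$e^{R/2\beta}-1-R/2\beta .$$
No stagewise $f$-divergence with the same local curvature does better, whereas a trajectory-level penalty makes the divergence logarithmic in $R/\beta$. The same exponential governs learning. For tabular games with outcome rewards we propose SLMG, whose regret is $\beta e^{R/2\beta}$ times a polynomial in the size of the game, $R/\beta$, and the logarithms of the horizon and the number of episodes. A seven-state game shows that the exponential factor is necessary.

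**Keywords:** Markov Games, KL Regularization, Reference Policy, Horizon-Free Regret

## 1 Introduction

KL regularization lets reinforcement learning improve a pretrained policy while retaining its behavior (Ouyang et al., 2022). For one agent the justification is short. The reference policy pays no penalty, so the optimal policy pays at most the range $R$ of the reward. Its trajectory law is therefore within $R/\beta$ nats of the reference law. This bound does not involve the horizon $H$, which matters when a long interaction is scored only by its outcome.

In two-player zero-sum Markov games, the standard regularized objective subtracts one player's penalty and adds the other's (Zeng et al., 2022; Cen et al., 2024). Nayak et al. (2025) proved that this objective can be learned with regret logarithmic in the number of episodes $T$. A central difficulty in their analysis is that the opponent's penalty acts as an unbounded reward. They bound it at each step of an equilibrium by the range of the $Q$-function. Summing their bound gives a divergence of $\mathcal O(HR/\beta)$ from the reference, and their regret grows as $H^7$.

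Neither bound says anything about very long games. The single-agent argument does not apply either, since two large penalties can cancel. This leads to the following question:

> *How far from the reference policies can the regularized equilibrium be, and what does this distance cost a learner?*

### 1.1 Contributions

Write $\ell=R/(2\beta)$. We call the KL divergence of the equilibrium trajectory law from the reference law the *drift*.

- In Section 2 we show that the supremum of the drift over all games and horizons is **exactly** $e^\ell-1-\ell$. For $R=1$ and $\beta=0.05$ this is about 22,000 nats, against at most 20 for one agent. At a fixed horizon and $\ell\ge3$, the worst case is $\Theta(H\log(1+e^\ell/H))$.
- In the same section we show that every smooth stagewise $f$-divergence with the curvature of KL allows at least this much drift. A trajectory-level penalty keeps the game zero-sum and has drift $\mathcal O(\log(1+\ell))$.
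- In Section 3 we give SLMG, whose regret is polylogarithmic in both $T$ and $H$, and a lower bound with the same factor $e^\ell$. In particular, a regularized game can force regret $\Omega(T/\log T)$ while its unregularized version admits $\widetilde{\mathcal O}(\sqrt T)$.

We know of no earlier horizon-free bound on either quantity for these games. Table 1 compares the results.

| Quantity | Result | Bound |
|---|---|---|
| Drift | One agent (folklore) | $\le R/\beta$ |
| Drift | Stagewise bound of Nayak et al. (2025) | $\mathcal O(HR/\beta)$ |
| Drift | Theorem 2.1 | supremum $=e^\ell-1-\ell$ |
| Regret | Nayak et al. (2025), tabular case, $R=1$ | $\widetilde{\mathcal O}(\beta^{-1}(SAB)^3H^7)$ |
| Regret | Theorem 3.1 | $\widetilde{\mathcal O}(\beta\ell^2\min\{e^\ell,H\ell^2\}S^2AB)$ |
| Regret | Theorem 3.2, large $T$ | $\Omega(\beta\min\{e^\ell,H\}\log T)$ |

*Table 1: $S$, $A$ and $B$ count the states and the two players' actions. Nayak et al. treat linear, time-inhomogeneous games and output Markov policies. Theorem 3.1 treats tabular, time-homogeneous games and outputs policies with a small memory.*

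### 1.2 Related works

**KL-regularized Games.** The closest work is Nayak et al. (2025), whose objective and notion of regret we adopt. Fast offline rates were later obtained by Zhang et al. (2026) for one-step games and by Chen et al. (2026) for Markov games, the latter with polynomial dependence on $H$. For single-agent fast rates, see Zhao et al. (2025), Ji et al. (2026) and Liu (2026). Huang et al. (2024) strengthen KL by a $\chi^2$ term in single-agent alignment. Our trajectory-level penalty is in the same spirit.

**Horizon-free Learning.** For unregularized Markov decision processes with bounded total reward, regret need not grow polynomially in $H$ (Zhang et al., 2021; Zhou et al., 2026). Our data collection follows the reward-free approach of Kaufmann et al. (2021). Its analysis uses a variant of the subadditivity of the Hellinger distance (Jayram, 2009; Foster et al., 2024).

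**Quadratic Backward Equations.** The potential $e^{|x|}-1-|x|$ comes from the theory of quadratic backward stochastic differential equations, where exponential a priori estimates are classical (Kobylanski, 2000). Briand and Hu (2006) use exactly this function, and the turn-based diffusion limit of our upper bound corresponds to their estimate. Kazi-Tani et al. (2015) treat equations with jumps. We show that the potential bounds the drift with no loss under simultaneous moves and arbitrary jumps, and that games attain the bound in the limit.

### 1.3 Paper organization and Notation

Section 2 treats the drift and Section 3 treats learning. Section 4 explains the arguments, Section 5 concludes, and the appendix contains the proofs.

**Notation:** Logarithms are natural, $x_\pm=\max\{\pm x,0\}$, and $\psi(x)=e^{|x|}-1-|x|$. We write $\mathrm{Hel}^2(p,q)=\sum(\sqrt p-\sqrt q)^2$. The letters $c,C$ denote positive universal constants, and $\widetilde{\mathcal O}$ hides logarithmic factors.

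## 2 Drift of the Regularized Equilibrium

### 2.1 Problem Setup

A game has a finite state space $\mathcal S$, finite action sets $\mathcal U$ and $\mathcal V$, a kernel $P(\cdot|s,i,j)$, an initial state $s_1$ and a horizon $H$. At the end, the max player receives $r(s_{H+1})\in[0,R]$. The reference policies $\mu_{\rm ref},\nu_{\rm ref}$ are Markov and have full support. Other policies may depend on the history.

Let $\mathbb P^{\mu,\nu}$ be the law of the trajectory $\tau=(s_1,i_1,j_1,\dots,s_{H+1})$. Define
$$w_\mu(\tau)=\prod_{h=1}^H\frac{\mu_h(i_h\mid\text{history})}{\mu_{{\rm ref},h}(i_h|s_h)},$$
and define $w_\nu$ likewise. For $\beta>0$, the regularized value is
$$V^{\mu,\nu}=\mathbb E^{\mu,\nu}\big[r(s_{H+1})-\beta\log w_\mu+\beta\log w_\nu\big].\tag{1}$$
The Nash equilibrium $(\mu^\star,\nu^\star)$ is obtained by backward induction, which solves one KL-regularized matrix game at each step and state. We study
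$$\mathrm{Drift}=\mathrm{KL}\big(\mathbb P^{\mu^\star,\nu^\star}\,\big\|\,\mathbb P^{\mu_{\rm ref},\nu_{\rm ref}}\big).$$
Let $D(H,\ell)$ be its supremum over games with horizon $H$ and $R/(2\beta)=\ell$.

This section also covers step-dependent kernels and per-step rewards whose total lies in $[0,R]$. Appending the step and the accumulated reward to the state changes neither the equilibrium policies nor the drift.

### 2.2 Theoretical Guarantees

**Theorem 2.1.** *The worst-case drift satisfies the following.*

- *Horizon-independent guarantee: for every $\ell>0$,*
$$\sup_{H}D(H,\ell)=e^\ell-1-\ell .$$
- *Horizon-dependent guarantee: for every $\ell\ge3$ and $H\ge1$,*
$$\frac H4\log\Big(1+\frac{e^\ell-1}H\Big)\le D(H,\ell)\le5H\log\Big(1+\frac{e^\ell-1}H\Big).$$

The drift can thus grow almost linearly until $H\approx e^\ell$, and then it saturates. The proof also exhibits an event of reference probability at most $2^{-\lfloor e^\ell-1\rfloor}$ whose equilibrium probability is at least $1/4$.

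With per-step rewards in $[0,1]$, one can pay out the outcome over the second half of the episode. The lower bound then gives drift $\Omega(H^2/\beta)$ for $\beta\le cH/\log H$. Hence the cumulative penalties of order $H^2$ in the analysis of Nayak et al. (2025) occur even at the exact equilibrium.

The next theorem locates the cause in the stagewise form of the penalty.

**Theorem 2.2.** *Fix $\ell>0$, and continue to measure the drift in KL divergence.*

- *Stagewise penalties: let $f$ be strictly convex and $C^2$ near $1$, with $f(1)=0$ and $f''(1)=1$. Replace each stagewise KL penalty by the $f$-divergence. Then the supremum of the drift is at least $e^\ell-1-\ell$. This holds even for deterministic turn-based games with two actions and uniform references.*
- *Trajectory-level penalties: let $\alpha\in(0,1]$, and replace each $\log w$ in (1) by $(w^\alpha-1)/\alpha$. The resulting zero-sum game has a saddle point in history-dependent policies. Every saddle point has drift at most $\frac2\alpha\log(1+\ell)$.*

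KL therefore has the smallest worst-case drift among these stagewise penalties. The trajectory-level objective tends to (1) as $\alpha\to0$, yet every fixed $\alpha>0$ removes the exponential.

## 3 Horizon-Free Learning

### 3.1 Problem Setup

Let $S=|\mathcal S|$, $A=|\mathcal U|$ and $B=|\mathcal V|$. The time-homogeneous kernel $P$ is unknown, and everything else is known. In round $t$ the learner announces a pair $(\mu_t,\nu_t)$. It then collects at most two trajectories with policies of its choice. As in Nayak et al. (2025), the sampling policies may differ from the announced ones, and
$$\mathrm{Regret}(T)=\sum_{t=1}^T\mathsf{DualGap}(\mu_t,\nu_t),\qquad \mathsf{DualGap}(\mu,\nu)=\sup_{\mu'}V^{\mu',\nu}-\inf_{\nu'}V^{\mu,\nu'}.$$
The deviations $\mu',\nu'$ may depend on the history.

### 3.2 Algorithm Development

For $\delta\in(0,1)$, set
$$\Gamma=\min\{\psi(\ell),H\ell^2/2\},\qquad k=\lceil4\ell+1+\log T\rceil,$$
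$$L=\log(2SABHT/\delta),\qquad \iota=S\log(HT+1)+L.$$

**Stop-loss policies.** Let $(\hat\mu,\hat\nu)$ be the equilibrium for a kernel $\hat P$, with value functions $\hat V_h$ and $\hat V_{H+1}=r$. Along a trajectory, both players track
$$Z_h=\frac{\hat V_{h+1}(s_{h+1})-\hat V_1(s_1)}\beta-\sum_{n\le h}\Big(\log\frac{\hat\mu_n(i_n|s_n)}{\mu_{{\rm ref},n}(i_n|s_n)}-\log\frac{\hat\nu_n(j_n|s_n)}{\nu_{{\rm ref},n}(j_n|s_n)}\Big).\tag{2}$$
The *stop-loss pair* of $\hat P$ plays $(\hat\mu,\hat\nu)$ up to and including the first step with $|Z_h|>10k\sqrt\Gamma$. Afterwards it plays the references. It stores one number and one flag, and it uses no shared randomness.

> **Algorithm 1: Stop-Loss Markov Game (SLMG)**
>
> For $t=1,\dots,T$:
>
> 1. *Model update.* For $z=(s,i,j)$, let $N_t(z)$ count the earlier visits to $z$. Let $\hat P_t(\cdot|z)$ be the empirical kernel, arbitrary if $N_t(z)=0$. Set $u_t(z)=\iota/\max\{\iota,N_t(z)\}$.
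> 2. *Equilibrium computation.* Announce the stop-loss pair of $\hat P_t$.
> 3. *Data collection.* Starting from $W_{H+1}=0$, compute
> $$W_h(s)=\max_{i,j}\big\{u_t(z)+(1-u_t(z))\,\mathbb E_{s'\sim\hat P_t(\cdot|z)}W_{h+1}(s')\big\}.$$
> Collect one trajectory using the maximizing actions.

### 3.3 Theoretical Guarantees

**Theorem 3.1.** *Let $\ell\ge1$. With probability at least $1-\delta$, SLMG satisfies*
$$\mathrm{Regret}(T)\le C\,\beta\min\{e^\ell,H\ell^2\}\,(\ell+\log T)^2\,S^2AB\,L^2 .$$

**Theorem 3.2.** *Let $\ell\ge1$, $H\ge5$ and $\bar N=\min\{e^\ell,H\}$. For every learner and every $T$, there is a game with seven states, two actions per player and uniform references on which*
$$\mathbb E[\mathrm{Regret}(T)]\ge c\,\beta\bar N\log(1+T/\bar N).$$

For games of constant size and $T\ge\bar N$, the two bounds agree up to a polynomial in $\ell$ and $L$. When $H,T\ge e^\ell$, both contain the factor $e^{R/2\beta}$, with the same constant in the exponent.

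**Comparison with the Single-agent and Unregularized Settings.** The exponential requires both an opponent and regularization. For one agent, our proof gives a bound polynomial in $\ell$. For $\beta=0$, it gives $\widetilde{\mathcal O}(RS\sqrt{ABT})$. Appendix D verifies both statements. In contrast, Theorem 3.2 with $H=T$ and $\beta=R/(2\log T)$ gives regret $\Omega(RT/\log T)$. So no $\widetilde{\mathcal O}(\sqrt T)$ guarantee can be both horizon-free and uniform in $\beta$.

**Technical Challenges.**

- **Simultaneous moves.** The stage equilibrium has no closed form. Treating the two players separately also loses the exact constant.
- **Unbounded payoffs under a wrong model.** An estimated equilibrium may keep paying penalties at all $H$ steps. Even a rare modeling error can then introduce a factor of $H$.

## 4 Proof Overview and Mechanisms

### 4.1 Drift

**Why the drift is exponential.** Picture a duel in which the first player to make a mistake loses, much as in a war of attrition. Each turn of careful play costs a constant number of nats, but the opponent's next turn refunds them. The value stays near $R/2$, so a mistake costs $R/2$ and has equilibrium probability about $e^{-\ell}$. The duel lasts about $e^\ell$ turns.

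**Why it is no larger.** We rescale values to $[-\ell,\ell]$. At each step, the expected increase of $\psi(\text{value})$ is at least the sum of the two stagewise divergences (Lemma B.1). Telescoping gives the bound $\psi(\ell)$. Equality is approached by a tug-of-war with small steps in which the trailing player moves.

### 4.2 Regret

At equilibrium, each player is indifferent among its actions once the penalty is included. Hence $Z_h$ is a martingale under $\hat P$ even if one player deviates. Lemma B.1 bounds its variance under equilibrium play by $2\Gamma$. The two penalties may each total about $\Gamma$ nats, but their difference is only about $\sqrt\Gamma$.

The stop-loss rule enforces this smaller scale on every trajectory, whatever the true kernel. A model error of $\gamma$ in squared Hellinger distance then costs about $\beta k^2\Gamma\gamma$ in dual gap. The exploration rule keeps the sum of these errors polylogarithmic.

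For the lower bound, a slightly biased coin decides who takes each turn of the duel. Over $N$ turns, the bias $\theta$ shifts the value by about $\beta N\theta$. An episode carries Fisher information at most $N$ about $\theta$. After $t\ge N$ episodes, the dual gap is therefore still of order $\beta N/t$.

## 5 Conclusion

KL regularization confines a zero-sum equilibrium near the reference at every horizon, but the radius is exponential in $R/\beta$. The same exponential is necessary and sufficient for horizon-free logarithmic regret. We have not determined the optimal powers of $S$, $A$, $B$ and $\ell$ in the regret. We also leave open whether Markov policies can attain Theorem 3.1, and how quickly the trajectory-level game can be learned.

# Appendix

## A Useful Lemmas

We use the standard inequalities $\mathrm{TV}^2\le\mathrm{Hel}^2\le\mathrm{KL}$, and $(\sqrt{p(E)}-\sqrt{q(E)})^2\le\mathrm{Hel}^2(p,q)$ for every event $E$.

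**Lemma A.1** (Cover and Thomas, 2006, Theorem 11.2.1). *If $\hat p$ is the empirical law of $N$ independent draws from a law $p$ on $S$ points, then $\Pr(\mathrm{KL}(\hat p\|p)>x)\le(N+1)^Se^{-Nx}$.*

**Lemma A.2** (van Trees inequality; Gill and Levit, 1995). *Consider a smooth family of laws with common support and Fisher information at most $I$, indexed by $\theta\in[-\theta_0,\theta_0]$. Draw $\theta$ from the density $\theta_0^{-1}\cos^2(\pi\theta/2\theta_0)$. For smooth $\phi$, every estimator $\hat\phi$ satisfies*
$$\mathbb E(\hat\phi-\phi(\theta))^2\ge\frac{(\mathbb E\phi'(\theta))^2}{I+\pi^2/\theta_0^2}.$$

**Lemma A.3.** *If $X_t\in[0,1]$ is adapted, then with probability at least $1-\delta$,*
$$\sum_{t\le T}\mathbb E_{t-1}X_t\le2\sum_{t\le T}X_t+2\log(1/\delta).$$

*Proof.* Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\sum_t(\frac12\mathbb E_{t-1}X_t-X_t)$ is a supermartingale. Apply Markov's inequality. ∎

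## B Drift Proofs

**Notation and Convention.** Let $g=(r-R/2)/\beta$ and $v_h=(V_h^\star-R/2)/\beta$, so that $v_{H+1}=g$. Either player can use its reference at a stage, so backward induction gives $|v_h|\le\ell$.

Fix a step $h$ and a state $s$. Draw $i$ and $j$ independently from the equilibrium policies, and then draw $s'\sim P(\cdot|s,i,j)$. Put
$$X=v_{h+1}(s'),\quad a=\mathbb E[X|i],\quad b=\mathbb E[X|j],\quad m=\mathbb EX,\quad v=v_h(s).$$
Let $K_\mu,K_\nu$ be the stagewise KL divergences from the references. By the chain rule, the drift is the expected sum of $K_\mu+K_\nu$ over the $H$ steps.

The best-response conditions read $\mu^\star\propto\mu_{\rm ref}e^{a}$ and $\nu^\star\propto\nu_{\rm ref}e^{-b}$. Therefore
$$\log\frac{\mu^\star(i)}{\mu_{\rm ref}(i)}=a-m+K_\mu,\qquad\log\frac{\nu^\star(j)}{\nu_{\rm ref}(j)}=m-b+K_\nu,\qquad v=m-K_\mu+K_\nu.\tag{3}$$
Since the references sum to one,
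$$\mathbb Ee^{m-a}=e^{K_\mu},\qquad\mathbb Ee^{b}=e^{m+K_\nu}=e^{v+K_\mu}.\tag{4}$$

Let $\xi=X-a-b+m$. Then $\mathbb E[\xi|i]=\mathbb E[\xi|j]=0$, and $|\xi|\le4\ell$ for all $(i,j,s')$. By (3), the increments of (2) are the variables $\xi$ of the game with kernel $\hat P$.

In particular, for $\hat P=P$ we have $g(s_{H+1})-\log w_{\mu^\star}+\log w_{\nu^\star}=v_1(s_1)+Z_H$. Moreover $\mathbb EZ_H=0$ whenever one player follows the equilibrium. Writing $V^\star=V^{\mu^\star,\nu^\star}$, we obtain for all $\mu,\nu$
$$V^{\mu,\nu^\star}=V^\star-\beta\,\mathrm{KL}(\mathbb P^{\mu,\nu^\star}\|\mathbb P^{\mu^\star,\nu^\star}),\qquad V^{\mu^\star,\nu}\ge V^\star.\tag{5}$$

**Lemma B.1** (One-step inequality). $\ \mathbb E\psi(X)-\psi(v)\ge\max\{K_\mu+K_\nu,\ \tfrac12\mathbb E\xi^2\}$.

*Proof.* Exchanging the players and negating $X$ preserves the claim, so assume $v\ge0$. Write $K=K_\mu$ and $M=\mathbb Ee^b=e^{v+K}\ge1$.

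**Step 1: Isolating a Jensen gap.** Let $G(x)=\psi(x)+x+1$. This equals $e^x$ for $x\ge0$ and $e^{-x}+2x$ for $x<0$. Hence $G(x)\ge e^x$ and $G''(x)=e^{|x|}$. Define
$$J=\mathbb EG(X)-\mathbb EG(b)=\mathbb E\big[G(X)-G(b)-G'(b)(X-b)\big].$$
Using (3) and $\mathbb EG(b)\ge M$,
$$\mathbb E\psi(X)-\psi(v)=\mathbb EG(X)-e^v-K+K_\nu\ \ge\ J+e^v(e^K-1)-K+K_\nu.\tag{6}$$
The right side is at least $J$. Since $G''\ge1$ and $\mathbb E[\xi|i]=0$,
$$J\ge\tfrac12\mathbb E(X-b)^2=\tfrac12\mathbb E\xi^2+\tfrac12\mathbb E(a-m)^2 .$$
This proves the variance bound.

**Step 2: Bounding $J$ in terms of $K$.** In Taylor's formula, use $G''(x)\ge e^{-x}$ to the left of $b$ and $G''\ge1$ to the right. This gives
$$J\ge\mathbb E\big[e^{-b}\psi((b-X)_+)\big]+\tfrac12\mathbb E(X-b)_+^2.$$
The function $y\mapsto\sqrt{\psi(y_+)}$ is convex. Indeed, it is continuous and nondecreasing, it vanishes for $y\le0$, and for $y>0$ we have $2\psi\psi''-\psi'^2=2e^y(\sinh y-y)\ge0$.

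Since $i$ and $j$ are independent, $\mathbb E[e^b|i]=M$ and $\mathbb E[b-X|i]=m-a$. Cauchy–Schwarz and Jensen's inequality give
$$M\,\mathbb E\big[e^{-b}\psi((b-X)_+)\,\big|\,i\big]\ge\Big(\mathbb E\big[\sqrt{\psi((b-X)_+)}\,\big|\,i\big]\Big)^2\ge\psi((m-a)_+).$$
Jensen's inequality also gives $\mathbb E[(X-b)_+^2|i]\ge(m-a)_-^2$. For every real $y$ we have $\psi(y_+)+\frac12y_-^2\ge e^y-1-y$. Take $y=m-a$, and use $M\ge1$ and (4):
$$J\ge M^{-1}\,\mathbb E\big[e^{m-a}-1-(m-a)\big]=e^{-v-K}(e^K-1).$$

**Step 3: Finishing up.** By the AM–GM inequality,
$$J+e^v(e^K-1)\ge(e^K-1)(e^{-v-K}+e^v)\ge4\sinh(K/2)\ge2K.$$
Substituting in (6) gives the lower bound $K+K_\nu$. ∎

### B.1 Proof of Theorem 2.1

**Step 1: Horizon-independent bound.** Summing Lemma B.1 along the equilibrium trajectory gives
$$\mathrm{Drift}\le\mathbb E\psi(g(s_{H+1}))-\psi(v_1(s_1))\le\psi(\ell).$$
The matching lower bound is the first part of Theorem 2.2 with $f(x)=x\log x$.

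**Step 2: Horizon-dependent upper bound.** At one stage, let $\Delta=\mathbb Ee^{|X|}-e^{|v|}$. Suppose $v\ge0$, and put $y=\mathbb EX_-$. We have $e^{|x|}=e^x+2\sinh(x_-)$ and $\mathbb Ee^X\ge\mathbb Ee^b$. So by (4),
$$\Delta\ge e^v(e^{K_\mu}-1)+2\sinh y\ge e^{K_\mu}+e^y-2\ge2\big(e^{(K_\mu+y)/2}-1\big).$$
Since $\mathbb E|X|=m+2y$, equation (3) gives $K_\mu+K_\nu+\mathbb E|X|-|v|=2(K_\mu+y)$. Hence
$$K_\mu+K_\nu+\mathbb E|X|-|v|\le4\log(1+\Delta).$$
By symmetry this also holds for $v<0$.

The expected sum of the $\Delta$'s over the $H$ steps is at most $e^\ell-1$. Summing and using concavity,
$$\mathrm{Drift}\le\ell+4H\log\Big(1+\frac{e^\ell-1}H\Big).$$
Finally, Bernoulli's inequality gives $\ell\le H\log(1+(e^\ell-1)/H)$.

**Step 3: Horizon-dependent lower bound.** Let $\lambda=\frac12\log(1+(e^\ell-1)/H)\le\ell/2$. Take the states $\pm\lambda$ and $\pm\ell$, with $g(x)=x$ and $s_1=-\lambda$. The states $\pm\ell$ are absorbing.

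At $-\lambda$, the max player moves either to $\lambda$ or to $-\ell$. The reference probability $q\in(0,1)$ of the first move is defined by
$$qe^\lambda+(1-q)e^{-\ell}=e^{-\lambda}.$$
At $\lambda$, the min player faces the mirror image. Backward induction gives $v_h(x)=x$.

Let $p$ be the equilibrium probability of absorption at a step. By (3) and (4), $(1-p)e^{-2\lambda}+pe^{\ell-\lambda}=1$. Therefore
$$p=\frac{2\sinh\lambda}{e^\ell-e^{-\lambda}}\le\frac{2\sinh\lambda}{e^\ell-1}\le\min\Big\{\frac1H,\ \frac{2\lambda}\ell e^{-\ell/2}\Big\}.$$
The first bound in the minimum uses $2\sinh\lambda\le e^{2\lambda}-1$. The second uses the monotonicity of $\sinh(x)/x$.

Each step before absorption contributes divergence $2\lambda-p(\lambda+\ell)\ge2\lambda-3\lambda e^{-\ell/2}\ge\lambda$. The expected number of such steps is at least $\sum_{n=0}^{H-1}(1-1/H)^n\ge H/2$. The drift is thus at least $H\lambda/2$. ∎

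For $H=\lfloor e^\ell-1\rfloor$, this game avoids absorption with equilibrium probability at least $(1-1/H)^H\ge1/4$. The reference probability of that event is $q^H\le e^{-2\lambda H}\le2^{-H}$.

### B.2 Proof of Theorem 2.2

**Stagewise penalties.** Let the actions be $\zeta=\pm1$, with uniform references. A policy with mean $x$ has penalty $\omega(x)=\frac12(f(1+x)+f(1-x))$. Below, all $o(\cdot)$ terms refer to $\varepsilon\to0$ and are uniform in the state and in $H$. We have $\omega(\varepsilon)=\varepsilon^2/2+o(\varepsilon^2)$ and $\omega'(\varepsilon)=\varepsilon+o(\varepsilon)$.

The state is a number $y$, initially $0$, and $g(y)=y$. States with $|y|>\ell-2\varepsilon$ are absorbing, and we call the others live. At a live state $y\le0$, the max player chooses $\zeta$ and
$$y'=y+\omega(\varepsilon)+\omega'(\varepsilon)(\zeta-\varepsilon).$$
At a live state $y>0$, the min player chooses $\zeta$ and the increment has the opposite sign. For small $\varepsilon$, each step has size at most $2\varepsilon$, so $|y|\le\ell$ throughout. Only finitely many states are reachable in $H$ steps.

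Suppose $v_{h+1}(y)=y$. The max player's stage payoff from a policy with mean $x$ is
$$y+\omega(\varepsilon)+\omega'(\varepsilon)(x-\varepsilon)-\omega(x).$$
By strict convexity, its unique maximizer is $x=\varepsilon$, with value $y$. The min player's stages are symmetric, and a player whose action has no effect uses the reference. By induction $v_h(y)=y$, and every live step contributes KL divergence $\varepsilon^2/2+o(\varepsilon^2)$.

At a live state, the increment has mean $\omega(\varepsilon)$ if $y\le0$ and $-\omega(\varepsilon)$ if $y>0$. Its second moment is $\varepsilon^2+o(\varepsilon^2)$. Since $\psi\in C^2$ and $\psi''-|\psi'|=1$,
$$\mathbb E[\psi(y')-\psi(y)\mid y]=\big(\psi''(y)-|\psi'(y)|\big)\frac{\varepsilon^2}2+o(\varepsilon^2)=\frac{\varepsilon^2}2+o(\varepsilon^2).$$
Therefore $\mathrm{Drift}=(1+o(1))\,\mathbb E\psi(y_{H+1})$. The same identity bounds the expected number of live steps independently of $H$. So the probability of absorption tends to one, and $\liminf_H\mathbb E\psi(y_{H+1})\ge\psi(\ell-2\varepsilon)$. Let $H\to\infty$ and then $\varepsilon\to0$.

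**Trajectory-level penalties.** The functions $w_\mu$ are rescaled realization plans in a game of perfect recall. They therefore form a compact convex set, as do the functions $w_\nu$. Up to an additive constant and the factor $\beta$, the objective is
$$\mathbb E^{\mu_{\rm ref},\nu_{\rm ref}}\Big[w_\mu w_\nu\,g-\tfrac1\alpha w_\mu^{1+\alpha}w_\nu+\tfrac1\alpha w_\mu w_\nu^{1+\alpha}\Big],$$
where $g=g(s_{H+1})$. It is continuous, concave in $w_\mu$ and convex in $w_\nu$. The minimax theorem gives a saddle point.

Let $(\mu,\nu)$ be any saddle point, and put $F=g-\frac{1+\alpha}\alpha w_\mu^\alpha+\frac1\alpha w_\nu^\alpha$. The derivative in the feasible direction $1-w_\mu$ is nonpositive. This means
$$\mathbb E^{\mu,\nu}F\ge\mathbb E^{\mu_{\rm ref},\nu}F.$$
By Jensen's inequality,
$$\mathbb E^{\mu_{\rm ref},\nu}w_\mu^\alpha\le1,\qquad \mathbb E^{\mu_{\rm ref},\nu}w_\nu^\alpha=\mathbb E^{\mu_{\rm ref},\nu_{\rm ref}}w_\nu^{1+\alpha}\ge1 .$$
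Hence $\mathbb E^{\mu,\nu}F\ge-\ell-1$. Adding the symmetric inequality for the min player gives $\mathbb E^{\mu,\nu}[w_\mu^\alpha+w_\nu^\alpha]\le2(1+\ell)$. By concavity of the logarithm,
$$\mathrm{Drift}=\tfrac1\alpha\,\mathbb E^{\mu,\nu}[\log w_\mu^\alpha+\log w_\nu^\alpha]\le\tfrac2\alpha\log(1+\ell).\qquad∎$$

## C Regret Proofs

### C.1 Supporting Lemmas

Write $\hat{\mathbb P}^\pi$ for the trajectory law of a policy pair $\pi$ under $\hat P$. The next two lemmas are proved in Section C.4.

**Lemma C.1** (Stop-loss). *Let $\ell\ge1$, and suppose $\mathrm{Hel}^2(\mathbb P^\pi,\hat{\mathbb P}^\pi)\le\gamma$ for every $\pi$. Then the stop-loss pair of $\hat P$ has dual gap at most $C\beta k^2\Gamma\gamma+R/T$ in the true game.*

**Lemma C.2** (Model error). *Let $u$ take values in $[0,1]$ and satisfy $(1-u(z))\,\mathrm{Hel}^2(P(\cdot|z),\hat P(\cdot|z))\le u(z)$ for all $z$. Let $\kappa(\pi)$ and $\hat\kappa(\pi)$ be the expectations of $1-\prod_h(1-u(z_h))$ under $\mathbb P^\pi$ and $\hat{\mathbb P}^\pi$, where $z_h=(s_h,i_h,j_h)$. Then*
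$$\hat\kappa(\pi)\le7\kappa(\pi),\qquad\mathrm{Hel}^2(\mathbb P^\pi,\hat{\mathbb P}^\pi)\le11\hat\kappa(\pi).$$

### C.2 Proof of Theorem 3.1

**Step 1: Concentration.** The successive transitions from each $z$ can be read from an i.i.d. sequence. Apply Lemma A.1 with a union bound over $z$ and sample sizes up to $HT$. With probability at least $1-\delta/2$, for all $t$ and all visited $z$,
$$\mathrm{Hel}^2(P(\cdot|z),\hat P_t(\cdot|z))\le\iota/N_t(z).$$
On this event, $(\hat P_t,u_t)$ satisfies the hypothesis of Lemma C.2. The sampling pair $\pi_t$ maximizes $\hat\kappa_t$ by dynamic programming. Hence
$$\gamma_t:=\sup_\pi\mathrm{Hel}^2(\mathbb P^\pi,\hat{\mathbb P}_t^\pi)\le11\hat\kappa_t(\pi_t)\le77\kappa_t(\pi_t).$$

**Step 2: Summing the errors.** Let $X_t=1-\prod_h(1-u_t(z_h))$ on the trajectory of round $t$, so that $\mathbb E_{t-1}X_t=\kappa_t(\pi_t)$. Let $n_t(z)$ count the visits to $z$ in that round. We have $u_t\le2\iota/(\iota+N_t)$, $\iota\ge1$, and $\min\{1,x\}\le\log_2(1+x)$. Therefore
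$$X_t\le\sum_z\min\{1,n_t(z)u_t(z)\}\le3\iota\sum_z\log\frac{\iota+N_{t+1}(z)}{\iota+N_t(z)}.$$
Telescoping gives $\sum_tX_t\le3\iota SAB\log(1+HT)$. Apply Lemma A.3 with failure probability $\delta/2$ to obtain
$$\sum_t\gamma_t\le CS^2ABL^2.\tag{7}$$

**Step 3: Finishing up.** Lemma C.1 gives $\mathrm{Regret}(T)\le C\beta k^2\Gamma\sum_t\gamma_t+R$. Substitute (7), and absorb $R=2\beta\ell$ into the first term. ∎

### C.3 Proof of Theorem 3.2

**Step 1: The game.** Let $N=\min\{\lfloor e^\ell\rfloor,\lfloor(H-1)/2\rfloor\}$. Then $N\ge2$ and $\bar N/3\le N\le\bar N$. The unknown parameter is $\theta$, with $|\theta|\le1/(4N)$.

There are three absorbing states, *win*, *loss* and *tie*, with $g=\ell$, $-\ell$ and $0$. The four other states have $g=0$:

- At *start*, the max player either enters, which leads to *draw*, or declines, which leads to *tie*.
- At *draw*, the game moves to *tie* with probability $1/N$. Otherwise it moves to *max-turn* or *min-turn*, with conditional probabilities $(1-\theta)/2$ and $(1+\theta)/2$.
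- At *max-turn*, the max player chooses between *draw* and *loss*.
- At *min-turn*, the min player chooses between *draw* and *win*.

Let $y_n(\theta)$ be the rescaled value of *draw* with $2n$ or $2n+1$ steps left. Given a continuation value $y$, the two turn states have values $\log\frac{e^y+e^{-\ell}}2$ and $-\log\frac{e^{-y}+e^{-\ell}}2$. Thus $y_0=0$ and $y_{n+1}=(1-1/N)F(y_n,\theta)$, where
$$F(y,\theta)=y+\theta\log2+\tfrac{1-\theta}2\log(1+e^{-\ell-y})-\tfrac{1+\theta}2\log(1+e^{-\ell+y}).$$

**Step 2: Sensitivity of the equilibrium.** We have $|F(0,\theta)|\le|\theta|$ and $0\le\partial_yF\le1$. By induction, $|y_n|\le N|\theta|\le1/4$. For $|y|\le1/4$,
$$\partial_yF\ge\frac1{1+e^{1/4-\ell}}\ge e^{-2/N},\qquad\partial_\theta F\ge\log2-\log(1+e^{-3/4})\ge0.3.$$
Since $1-1/N\ge\max\{1/2,e^{-2/N}\}$, the derivatives in $\theta$ satisfy $y_{n+1}'\ge e^{-4/N}y_n'+0.15$. For $n=\lfloor(H-1)/2\rfloor\ge N$, this gives $y_n'\ge0.15e^{-4}N\ge N/400$.

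The equilibrium probability of entering is $\phi(\theta)=1/(1+e^{-y_n(\theta)})$. The logistic function has slope at least $1/5$ on $[-1/4,1/4]$, so $\phi'\ge N/2000$. By (5) and Pinsker's inequality,
$$\mathsf{DualGap}(\mu_t,\nu_t)\ge V^\star-V^{\mu_t,\nu^\star}\ge2\beta\big(\mu_t(\text{enter})-\phi(\theta)\big)^2.$$

**Step 3: Finishing up.** Only transitions out of *draw* depend on $\theta$. Each has Fisher information $(1-1/N)/(1-\theta^2)\le1$. Under any policies, a trajectory contains at most $N$ of them in expectation. Their scores are martingale differences, so the data available in round $t$ have information at most $2Nt$.

Under the prior of Lemma A.2,
$$\mathbb E\,\mathsf{DualGap}(\mu_t,\nu_t)\ge\frac{2\beta(N/2000)^2}{2Nt+16\pi^2N^2}\ge\frac{c\beta N}{t+N}.$$
Summing over $t$ gives average regret at least $c\beta\bar N\log(1+T/\bar N)$, after adjusting $c$. Some $\theta$ attains at least the average. ∎

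### C.4 Proofs of Supporting Lemmas

#### C.4.1 Proof of Lemma C.1

Let $(\mu^\circ,\nu^\circ)$ be the stop-loss pair, and let $E$ be the event that the threshold is crossed. Let $\sigma$ be the first crossing step, with $\sigma=H$ outside $E$. Write $\hat v_h=(\hat V_h-R/2)/\beta$, and note that $\ell\le\sqrt{2\Gamma}$.

**Step 1: Stopping is rare under $\hat P$.** Under $\hat{\mathbb P}^{\hat\mu,\hat\nu}$, the process $Z$ is a martingale with $Z_0=0$ and increments at most $4\ell$ in absolute value. From any history, its remaining variance is at most $2\psi(\ell)$, by telescoping Lemma B.1. It is also at most $H\ell^2$, because $\mathbb E\xi^2\le\operatorname{Var}X\le\ell^2$. So it is at most $2\Gamma$.

We use the usual John–Nirenberg argument. Cut time into blocks, ending a block once $Z$ has moved by at least $4\sqrt\Gamma$ within it. By Kolmogorov's inequality, each block is completed with conditional probability at most $1/8$. A block moves $Z$ by at most $4\sqrt\Gamma+4\ell\le10\sqrt\Gamma$, so $E$ requires $k$ completed blocks. The stop-loss pair agrees with $(\hat\mu,\hat\nu)$ through step $\sigma$. Hence
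$$\hat{\mathbb P}^{\mu^\circ,\nu^\circ}(E)\le8^{-k}.$$

**Step 2: Decomposing the gain from a deviation.** On every trajectory,
$$Y:=g(s_{H+1})-\log w_{\mu^\circ}+\log w_{\nu^\circ}-\hat v_1(s_1)=Z_\sigma+\eta,$$
where $\eta=g(s_{H+1})-\hat v_{\sigma+1}(s_{\sigma+1})$ satisfies $|\eta|\le2\ell\mathbf 1_E$. Therefore
$$|Y|\le10k\sqrt\Gamma+6\ell\le\Lambda:=19k\sqrt\Gamma.$$

Fix a deviation $\mu$, and let $w=w_\mu/w_{\mu^\circ}$. Let $p,q$ be the laws of $(\mu,\nu^\circ)$ under $P,\hat P$. Let $p^\circ,q^\circ$ be the corresponding laws of $(\mu^\circ,\nu^\circ)$. Then $p=wp^\circ$ and $q=wq^\circ$. With $\mathcal K=\mathrm{KL}(p\|p^\circ)$ and sums over trajectories,
$$\frac{V^{\mu,\nu^\circ}-V^{\mu^\circ,\nu^\circ}}\beta=\underbrace{\sum q^\circ(w-1)Y}_{T_1}+\underbrace{\sum(p^\circ-q^\circ)(w-1)Y}_{T_2}-\mathcal K.\tag{8}$$

**Step 3: Bounding $T_1$.** Since $\mathbb E[\xi|i]=0$, the variable $Z_\sigma$ has mean zero under both $q$ and $q^\circ$. With $w_0=e^{1+8\ell}$, we get
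$$T_1=\sum q^\circ(w-1)\eta\le2\ell w_0\,q^\circ(E)+2\ell\,q(w>w_0).$$
The Hellinger hypothesis gives $q(w>w_0)\le2p(w>w_0)+2\gamma$. The terms of $\mathcal K=\sum p^\circ(w\log w-w+1)$ are nonnegative, so $\mathcal K\ge8\ell\,p(w>w_0)$. The choice of $k$ gives $2w_08^{-k}\le1/T$. Hence
$$T_1\le\ell/T+\mathcal K/2+4\ell\gamma.$$

**Step 4: Bounding $T_2$.** Let $\rho=|\sqrt{p^\circ}-\sqrt{q^\circ}|$. Then $|p^\circ-q^\circ|\le2\rho\sqrt{p^\circ}+\rho^2$. Also $\sum\rho^2\le\gamma$ and $\sum\rho^2w=\mathrm{Hel}^2(p,q)\le\gamma$. By Cauchy–Schwarz,
$$\sum|p^\circ-q^\circ|\,|w-1|\le2\sqrt{\sum\rho^2(\sqrt w+1)^2}\,\sqrt{\sum p^\circ(\sqrt w-1)^2}+2\gamma\le4\sqrt{\gamma\mathcal K}+2\gamma.$$
Multiplying by $\Lambda$ gives $T_2\le\mathcal K/2+8\Lambda^2\gamma+2\Lambda\gamma$.

**Step 5: Finishing up.** For $\ell\ge1$ we have $2\Lambda+4\ell\le\Lambda^2$. So (8) is at most $9\Lambda^2\gamma+\ell/T$. The same argument applies to the min player, using $\mathbb E[\xi|j]=0$. The dual gap is therefore at most $18\beta\Lambda^2\gamma+R/T$. ∎

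#### C.4.2 Proof of Lemma C.2

Fix $\pi$. After the actions at step $h$, toss a coin with heads probability $u(z_h)$, and cut the trajectory at the first head. Let $p^\dagger,q^\dagger$ be the laws of the cut trajectory under $P,\hat P$. The probabilities of a cut are $\kappa$ and $\hat\kappa$.

For a prefix $x$ ending in the triple $z_x$, let $p_x,q_x$ be the probabilities of reaching $x$ without an earlier head. Then $\kappa=\sum_xp_xu(z_x)$ and $\hat\kappa=\sum_xq_xu(z_x)$.

Reveal the cut trajectory one draw at a time, and track the affinity $1-\frac12\mathrm{Hel}^2$ of the two laws. Actions and coins have the same conditional laws in both models, so only transitions change it. This gives
$$\mathrm{Hel}^2(p^\dagger,q^\dagger)=\sum_x\sqrt{p_xq_x}\,(1-u(z_x))\,\mathrm{Hel}^2\big(P(\cdot|z_x),\hat P(\cdot|z_x)\big)\le\sum_x\sqrt{p_xq_x}\,u(z_x)\le\sqrt{\kappa\hat\kappa}.$$
Considering the event of a cut, we obtain $(\sqrt\kappa-\sqrt{\hat\kappa})^2\le\sqrt{\kappa\hat\kappa}$. So each of $\kappa,\hat\kappa$ is at most $((3+\sqrt5)/2)^2<7$ times the other.

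Finally, split each term of $\mathrm{Hel}^2(\mathbb P^\pi,\hat{\mathbb P}^\pi)$ using the weights $\prod_h(1-u(z_h))$ and $1-\prod_h(1-u(z_h))$. The first part is at most $\mathrm{Hel}^2(p^\dagger,q^\dagger)$, and the second is at most $\kappa+\hat\kappa$. The total is at most $(\sqrt7+8)\hat\kappa\le11\hat\kappa$. ∎

## D Additional Discussions

**The single-agent setting.** Lemma C.1 uses only two properties of $\Gamma$: that $\Gamma\ge\ell^2/2$, and that $2\Gamma$ bounds the remaining variance of $Z$. If the min player has one action, then $m\ge v\ge-\ell$, and so
$$\mathbb E(X+\ell)^2-(v+\ell)^2\ge\operatorname{Var}X\ge\mathbb E\xi^2.$$
Telescoping shows that $\Gamma=2\ell^2$ has both properties. Theorem 3.1 then holds with $\ell^2$ in place of $\min\{e^\ell,H\ell^2\}$.

**The unregularized setting.** For $\beta=0$, keep the same data collection and announce a Nash equilibrium of $\hat P_t$. The value of every pair changes by at most $R\sqrt{\gamma_t}$ between the two models. The dual gap is thus at most $2R\sqrt{\gamma_t}$. By (7) and Cauchy–Schwarz, the regret is $\mathcal O(RSL\sqrt{ABT})$ with probability at least $1-\delta$.
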